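# On the price of cooperation in reinsurance under disagreement about dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare $n\ge2$ insurance takers who insure their losses separately with a coalition which buys one contract on the sum. The takers share one probability model and the insurer uses another, with the same marginal loss distributions. The risk functionals are positively homogeneous, the pricing rule is sublinear, and all respect the increasing convex order of their own model. Contrary to a theorem of Kiesel and Rüschendorf, cooperation can then increase the total risk. With a pooled premium budget the worst-case factor is exactly $n$. If the budget is enlarged by a factor $\beta\in(1,4/3]$, the best bound valid for all $n$ is $\beta^2/(4(\beta-1))$. Without budgets it is $4/3$. For expected value premiums without budgets the exact factor is $4n/(3n+1)$ if $n\ge3$, and $216/(206-7\sqrt7)$ if $n=2$.

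*2020 Mathematics Subject Classification:* 91G05, 60E15.
*Key words and phrases:* optimal reinsurance, cooperation, heterogeneous beliefs, given marginals.

## 1. Introduction

Pooling is one of the oldest themes of risk theory. For risk averse agents with a common probability measure, efficient shares can be chosen as increasing functions of the total loss; see Borch (1962), Landsberger and Meilijson (1994), and Ludkovski and Rüschendorf (2008). This suggests that a group loses nothing by insuring only its total loss.

Kiesel and Rüschendorf (2013), cited below as [KR], formulate this for insurance takers with losses $X_i$, risk functionals $\varrho_i$ and budgets $c_i$, who face a pricing rule $\pi$. Let $\mathcal I$ be the set of Borel functions with $0\le I(x)\le x$. Acting individually, the takers reach the total risk
$$V_{\rm ind}=\sum_{i=1}^n\inf\{\varrho_i(X_i-R_i+\pi(R_i))\mid R_i=I_i(X_i),\ I_i\in\mathcal I,\ \pi(R_i)\le c_i\}.$$
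Put $S=\sum_iX_i$ and $\bar c=\sum_ic_i$, and let $\widehat\varrho$ be the infimal convolution of the $\varrho_i$. A coalition which may spend $\beta\ge1$ times the pooled budget reaches
$$V_{\rm co}(\beta)=\inf\{\widehat\varrho(S-R+\pi(R))\mid R=I(S),\ I\in\mathcal I,\ \pi(R)\le\beta\bar c\}.$$

Theorem 4.3 of [KR] asserts that $V_{\rm co}(1)\le V_{\rm ind}$ for subadditive $\pi$, with no assumption of law invariance. The proof of their Proposition 4.2 treats $\sum_iI_i(X_i)$ as an admissible coverage of $S$, although it need not be a function of $S$. In this generality the theorem fails, and no constant factor repairs it (Example 2.2).

We determine what remains true when the parties agree on the distribution of each loss but not on the dependence. Such a disagreement does not affect individual contracts, so any cost it causes is a cost of cooperation. We assume that the takers share one model, and that the functionals are positively homogeneous and risk averse in the sense of assumption (R) below. Our main result, Theorem 4.2, gives
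$$V_{\rm co}(1)\le nV_{\rm ind},\qquad V_{\rm co}(\beta)\le\frac{\beta^2}{4(\beta-1)}V_{\rm ind}\quad(1<\beta\le4/3).$$
The first constant is optimal for every $n$. The second is optimal among constants independent of $n$. Thus the worst case grows linearly with the size of the pool, while a budget increase of ten percent limits it to $3.025$.

Without budgets the optimal uniform constant is $4/3$. For expected value premiums without budgets we also find the optimal constant for each $n$:
$$\gamma_n=\frac{4n}{3n+1}\quad(n\ge3),\qquad\gamma_2=\frac{216}{206-7\sqrt7}=1.1521\ldots>\frac87.\tag{1.1}$$

Several lines of work are related. For distortion functionals, optimal monotone contracts on a given loss are found layer by layer; see Assa (2015) and, for heterogeneous beliefs, Boonen (2016) and Liu (2020). We use their layer representation. Liebrich (2024) studies existence of optimal allocations under heterogeneous beliefs, and Blier-Wong and Lauzier (2026) study comonotone improvement under constraints. Bäuerle and Glauner (2018) compare socially and individually optimal treaties written on the separate losses. Separate treaties under worst-case dependence are treated by Cheung et al. (2014) and Fadina et al. (2025). We know of no earlier bound for $V_{\rm co}/V_{\rm ind}$ when the dependence models differ. The idea of combining a worst-case ratio with an enlarged resource is borrowed from work on the price of anarchy (Roughgarden and Tardos (2002)).

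Section 2 reduces the comparison to an inequality for three survival functions. Section 3 proves three versions of this inequality. Section 4 constructs one family of finite models which shows that all three are sharp. Standard tools are listed in Appendix A.

## 2. Individual and coalitional contracts

### 2.1. The model

Let $\mathbf P$ be the probability measure of the insurer and $\mathbf Q$ that of the takers. The functionals $\varrho_i,\pi$ take values in $[0,\infty]$ and vanish at $0$. They are defined on the non-negative random variables integrable under both measures, and $\widehat\varrho$ is formed over such variables. We allow $c_i\in[0,\infty]$, but admit only coverages with finite premium. Throughout, $n\ge2$.

Write $Z\le_{\mathbf Q}W$ if $\mathbf E_{\mathbf Q}(Z-d)_+\le\mathbf E_{\mathbf Q}(W-d)_+$ for all $d$, and similarly for $\mathbf P$. Our assumptions are:

**(M)** Each $X_i\ge0$ is integrable and has the same distribution under $\mathbf P$ and $\mathbf Q$.

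**(R)** Each $\varrho_i$ is positively homogeneous and increasing for $\le_{\mathbf Q}$. The rule $\pi$ is positively homogeneous, subadditive and increasing for $\le_{\mathbf P}$.

Condition (R) covers mixtures of expected shortfalls and suprema of such mixtures. It also covers the *expected value premiums* $\pi=(1+\vartheta)\mathbf E_{\mathbf P}$, $\vartheta\ge0$. Cash invariance is not required.

**Definition 2.1.** The *price of cooperation* $\Gamma_n(\beta)$ is the least constant $\Gamma$ such that $V_{\rm co}(\beta)\le\Gamma V_{\rm ind}$ in all models with $n$ takers satisfying (M) and (R). If only expected value premiums are allowed, it is denoted by $\Gamma_n^E(\beta)$.

**Example 2.2.** (a) Without (M) there is no finite constant. On $\Omega=\{1,2\}$ let $X_i=1_{\{i\}}$, $\mathbf P(\{1\})=\mathbf Q(\{2\})=\varepsilon$, $\pi=\mathbf E_{\mathbf P}$, $\varrho_i=\mathbf E_{\mathbf Q}$ and $c_i=1$. Insuring only $X_1$ gives $V_{\rm ind}\le2\varepsilon$. Since $S=1$, we have $V_{\rm co}(\beta)=1$.

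(b) Cooperation can also be harmful under (M) and (R). Let $X_1$ be binomial with parameters $2$ and $1/2$. Let $X_2=X_1$ under $\mathbf P_0$ and $X_2=2-X_1$ under $\mathbf Q_0$. On the five resulting states put
$$\mathbf P=(1-\varepsilon)\mathbf P_0+\varepsilon\mathbf Q_0,\qquad\mathbf Q=(1-\varepsilon)\mathbf Q_0+\varepsilon\mathbf P_0,\tag{2.1}$$
where $0<\varepsilon<1/6$. Take $\varrho_i(Z)=\frac13\max Z+\frac23\mathbf E_{\mathbf Q}Z$, $\pi=\frac43\mathbf E_{\mathbf P}$ and $c_i=2$. The deductible $1$ gives $V_{\rm ind}\le7/3$. A coalition retaining $y(S)$ has risk at least
$$\tfrac13y(4)+\tfrac23\mathbf E_{\mathbf Q}y(S)+\tfrac43\big(2-\mathbf E_{\mathbf P}y(S)\big)=\tfrac83-\varepsilon\big(y(2)-\tfrac12y(4)\big)>\tfrac73.$$

In both examples, extend the functionals to signed $Z$ by evaluating them at $Z_+$. They are then non-negative, monotone, sublinear and continuous, and $\widehat\varrho=\varrho_1$ is exact. Hence both examples satisfy the hypotheses of [KR].

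### 2.2. Reduction to an integral inequality

Let $(X_1^c,\dots,X_n^c)$ be a comonotone vector with the given marginals, and let $S^c$ be its sum. Denote by $p,q,r$ the survival functions of $S$ under $\mathbf P$, of $S$ under $\mathbf Q$, and of $S^c$, respectively. Integrals without limits are over $(0,\infty)$.

Let $\mathcal G$ be the cone of non-decreasing concave functions on $[0,\infty)$ which vanish at $0$ and consist of finitely many linear pieces. Primes on such functions denote right derivatives. For $g\in\mathcal G$ put $D_g^{\mathbf Q}(Z)=\int g(\mathbf Q(Z>t))\,dt$, and similarly for $\mathbf P$. The inequality we need is
$$\int\min\{g(q),h(p)\}\,dt\le\int f(r)\,dt,\qquad f:=\min\{\alpha g,\beta h\}.\tag{2.2}$$

**Proposition 2.3.** *Assume* (M) *and* (R)*, and let $\alpha\ge\beta\ge1$. If* (2.2) *holds for all $g,h\in\mathcal G$, then $V_{\rm co}(\beta)\le\alpha V_{\rm ind}$. For an expected value premium, linear $h$ suffice.*

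*Proof.* Fix admissible individual coverages $R_i$ and put $Y_i=X_i-R_i$. Let $\Theta$ be the set of tuples $(a_1,\dots,a_n,b_1,\dots,b_n)$ of non-negative elements of $L^\infty(0,\infty)$ with sum $1$. It is convex and weak\* compact. Each tuple divides $S$ into the parts
$$\widetilde Y_i=\int_0^Sa_i\,dt,\qquad\widetilde R_i=\int_0^Sb_i\,dt.$$
We claim that some tuple satisfies, for all $i$ and all $g,h\in\mathcal G$,
$$\int a_i\,g(q)\,dt\le\alpha D_g^{\mathbf Q}(Y_i),\qquad\int b_i\,h(p)\,dt\le\beta D_h^{\mathbf P}(R_i).\tag{2.3}$$

These constraints are affine and weak\* continuous. If they have no common solution, then finitely many of them have none. By finite-dimensional separation, some non-negative combination of these is violated on all of $\Theta$. Hence there are $g_i,h_i\in\mathcal G$ with
$$\min_\Theta\sum_i\int\big(a_ig_i(q)+b_ih_i(p)\big)dt>\sum_i\big(\alpha D_{g_i}^{\mathbf Q}(Y_i)+\beta D_{h_i}^{\mathbf P}(R_i)\big).$$
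Put $g=\min_ig_i$ and $h=\min_ih_i$. The left side is then the left side of (2.2). By (M), $Y_i$ has the same distribution under both measures. By (A1), the right side is therefore at least
$$\sum_i\big(D_f^{\mathbf P}(Y_i)+D_f^{\mathbf P}(R_i)\big)\ge\sum_iD_f^{\mathbf P}(X_i)=\int f(r)\,dt.$$
This contradicts (2.2) and proves the claim.

By (A2) and (A3), the inequalities (2.3) give $\widetilde Y_i\le_{\mathbf Q}\alpha Y_i$ and $\widetilde R_i\le_{\mathbf P}\beta R_i$. The coverage $R=\sum_i\widetilde R_i$ has the form $I(S)$ with $I\in\mathcal I$, and
$$\pi(R)\le\beta\sum_i\pi(R_i)\le\beta\bar c.$$
Write $\pi(R)=\sum_i\pi_i$ with $0\le\pi_i\le\beta\pi(R_i)$, and assign $\widetilde Y_i+\pi_i$ to taker $i$. Since $\beta\le\alpha$,
$$\varrho_i(\widetilde Y_i+\pi_i)\le\alpha\varrho_i(Y_i+\pi(R_i)).\tag{2.4}$$
Summing and taking infima proves the first assertion.

For an expected value premium we only need $\mathbf E_{\mathbf P}\widetilde R_i\le\beta\mathbf E_{\mathbf P}R_i$. So the same argument works with all $h_i$ linear. ∎

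The number of takers enters through the next lemma. Its proof uses the layer functions behind the dual bounds of Embrechts and Puccetti (2006); see also the quantile inequalities of Embrechts et al. (2018). The case $v=0$ is the classical stop-loss maximality of the comonotone sum. Put
$$\Delta_v(x,u)=(x-nv)_+-(u-v)_+.$$

**Lemma 2.4.** *Under* (M)*, $\int_d^\infty\Delta_v(q,r)\,dt\le0$ for all $d,v\ge0$. The same holds with $p$ in place of $q$.*

*Proof.* By (A4) there are $d_i$ with sum $d$ such that $(S^c-d)_+=\sum_i(X_i^c-d_i)_+$. For $\ell\ge0$ we have
$$\min\{(S-d)_+,\ell\}\le\sum_i\min\{(X_i-d_i)_+,\ell\},$$
$$\sum_i\min\{(X_i^c-d_i)_+,\ell\}\le\min\{(S^c-d)_+,n\ell\}.$$
The two sums have equal expectations, so $\int_d^{d+\ell}q\,dt\le\int_d^{d+n\ell}r\,dt$. Subtracting $nv\ell$ gives
$$\int_d^{d+\ell}(q-nv)\,dt\le\int_d^\infty(r-v)_+\,dt.$$
Since $q$ is non-increasing, the supremum of the left side over $\ell$ is $\int_d^\infty(q-nv)_+\,dt$. ∎

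**Corollary 2.5.** *Assume* (M)*. Suppose there are finitely many $v_j\ge0$ and non-increasing functions $\chi_j,\mu:[0,\infty)\to[0,\infty)$ such that, for all $x,y,u\ge0$,*
$$\min\{g(x),h(y)\}\le f(u)+\sum_j\chi_j(u)\Delta_{v_j}(x,u)+\mu(u)(y-u).\tag{2.5}$$
*Then* (2.2) *holds.*

*Proof.* Substitute $(x,y,u)=(q(t),p(t),r(t))$ and integrate. The weights $\chi_j(r(t))$ and $\mu(r(t))$ are bounded and non-decreasing in $t$. By Lemma 2.4 and (A5), the terms containing them have non-positive integrals. ∎

**Remark 2.6.** If $p=q$, then (2.2) holds with $\alpha=\beta=1$, by Lemma 2.4 and (A6). Thus under (M) and (R) the conclusion of [KR] is correct whenever the parties also agree on the distribution of $S$.

## 3. Upper bounds

We now prove (2.2) for three choices of $(\alpha,\beta)$. Assumption (M) is in force throughout this section.

### 3.1. The pooled budget

**Proposition 3.1.** *Inequality* (2.2) *holds with $\alpha=n$ and $\beta=1$ for all $g,h\in\mathcal G$.*

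*Proof.* Here $f=\min\{ng,h\}$. Starting from $w_0=0$, define
$$v_k=\inf\{u\ge w_{k-1}\mid f(u)<h(u)\},\qquad w_k=\inf\{u\ge v_k\mid f'(u)<g'(u)\},$$
and stop when one of these is infinite. Immediately to the right of a finite $v_k$ we have $f=ng$, so $w_k>v_k$. Immediately to the right of a finite $w_k$, $k\ge1$, we have $f'<g'$ and hence $f=h$, so $v_{k+1}>w_k$. Each such $w_k$ is a kink of $f$ or $g$, so the construction stops. Moreover, $f=h$ on $[w_{k-1},v_k)$, and $f(v_k)=h(v_k)=ng(v_k)$ for finite $v_k$.

Call the intervals $[v_k,w_k)$ *blocks*. Put $m_k=f'(w_k)$, with $m_k=0$ if $w_k=\infty$. Define $\chi_k=(f'-m_k)_+$. Let $\mu=m_k$ on the $k$th block and $\mu=f'$ outside the blocks. All these functions are non-increasing. We verify (2.5).

If $u$ is outside the $k$th block, then $\chi_k(u)\Delta_{v_k}(x,u)\ge0$. Indeed, $\chi_k(u)=0$ for $u\ge w_k$, and $\Delta_{v_k}(x,u)\ge0$ for $u<v_k$. So for $u$ outside all blocks, (2.5) follows from the tangent inequality for $h$.

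Now let $u$ lie in a block $[v,w)$ with constant $m$. Then $m\le g'(u)\le f'(u)$. Put
$$\tilde x=v+(x-nv)_+,\qquad T(z)=f(u)+f'(u)(z-u).$$
It suffices to show that
$$\min\{g(x),h(y)\}\le T(v)+(f'(u)-m)(\tilde x-v)+m(y-v).\tag{3.1}$$
Set $\tilde g=g+(n-1)g(v)$. As $g$ is non-decreasing and subadditive, $g(x)\le\tilde g(\tilde x)$.

*Case 1: $f=h$ immediately to the right of $u$.* Then $h\le T$. Since $\tilde g(v)=f(v)$ and $g'\le f'$ on the block, we have $\tilde g\le f\le T$ on $[v,u]$. Also $\tilde g\le T$ beyond $u$, because $g'(u)\le f'(u)$. The right side of (3.1) is a convex combination of $T(\tilde x)\ge g(x)$ and $T(y)\ge h(y)$. So (3.1) holds.

*Case 2: $f=ng$ immediately to the right of $u$.* Then $g\le T/n$, whence $\tilde g(\tilde x)\le T(v)+g'(u)(\tilde x-v)$. Since $f'(u)-m\ge(n-1)g'(u)\ge g'(u)$, this proves (3.1) for $y\ge v$. For $y<v$ use $h(v)=f(v)\le T(v)$ and $h'(v)\ge f'(v)\ge m$. These give $h(y)\le T(v)+m(y-v)$, and (3.1) follows. ∎

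### 3.2. An enlarged budget

**Proposition 3.2.** *Let $1<\beta\le4/3$ and $\alpha=\beta^2/(4(\beta-1))$. Then $\alpha\ge\beta$, and* (2.2) *holds for all $g,h\in\mathcal G$.*

*Proof.* From $(3\beta-4)^2\ge0$ we get $\alpha\ge4-2\beta\ge\beta$. For $z\ge1$ we have
$$\frac\alpha z+(\beta-1)(z-1)\ge1,\qquad\frac\beta z+(\alpha-1)(z-1)\ge1.\tag{3.2}$$
The first is the inequality of arithmetic and geometric means. The left side of the second is at least $\beta/z+(3-2\beta)(z-1)$. This expression is affine in $\beta$, and is at least $1$ at $\beta=1$ and at $\beta=4/3$.

For $u>0$ put $\lambda(u)=\min\{g'(u),(\beta-1)h(u)/u\}$. This function is bounded and non-increasing. We claim that, for $x\ge0$,
$$m:=\min\{g(x),h(u)\}\le f(u)+\lambda(u)(x-u).\tag{3.3}$$
First,
$$m\le h(u)\le\beta h(u)-\lambda(u)u\le\beta h(u)+\lambda(u)(x-u).$$
It remains to prove $m\le\alpha g(u)+\lambda(u)(x-u)$. If $x\le u$ or $\lambda(u)=g'(u)$, this follows from the tangent inequality for $g$. Otherwise $z=x/u>1$ and $\lambda(u)\ge(\beta-1)m/u$. Concavity gives $g(u)\ge m/z$, and the first inequality in (3.2) proves the claim.

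Let $\Pi_p(d)=\int_d^\infty p\,dt$ and $\Pi_q(d)=\int_d^\infty q\,dt$. Let $\bar r$ be the negative of the derivative of $\max\{\Pi_p,\Pi_q\}$. On a component $(a,b)$ of $\{d>0\mid\Pi_p(d)>\Pi_q(d)\}$ we have $\bar r=p$ a.e. Moreover,
$$\int_d^b(q-p)\,dt=\Pi_q(d)-\Pi_p(d)\le0\qquad(a\le d<b),$$
also if $b=\infty$. Since $p>0$ on $(a,b)$, (3.3) and (A5) give
$$\int_a^b\min\{g(q),h(p)\}\,dt\le\int_a^bf(\bar r)\,dt.$$

On the components of $\{\Pi_q>\Pi_p\}$, exchange $(g,\alpha,q)$ with $(h,\beta,p)$ and use the second inequality in (3.2). On $\{\Pi_p=\Pi_q\}$ we have $p=q=\bar r$ a.e. Thus the left side of (2.2) is at most $\int f(\bar r)\,dt$. By Lemma 2.4 with $v=0$ and (A6), this is at most $\int f(r)\,dt$. ∎

### 3.3. Expected value premiums

Let $\gamma=\gamma_n$ be as in (1.1), and put $\kappa=\gamma-1$. For $n\ge3$ we have $\kappa/\gamma=(n-1)/(4n)$. For $n=2$,
$$\frac\kappa\gamma=\frac{10+7\sqrt7}{216}=\frac14\max_{0\le s\le1}s(1-s)(1+2s)>\frac18,\tag{3.4}$$
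and the maximum is attained at $s=(1+\sqrt7)/6$. For $0\le s<1$ define
$$\psi(s)=\frac{s(1-\gamma s)}{1-s}=\kappa+\gamma s-\frac\kappa{1-s}.$$

**Lemma 3.3.** *Let $0\le s<1$, $\lambda_0=\kappa$, $v_0=0$, and $v_j=1-s+nsv_{j-1}$ for $j=1,2$. There are $\lambda_1,\lambda_2\ge0$ such that*

(a) $\lambda_0+\lambda_1+\lambda_2=\max\{\psi(s),\kappa\}$;

(b) $s\lambda_j\le\lambda_{j-1}$ *for* $j=1,2$;

(c) $(n-1)(\lambda_1v_1+\lambda_2v_2)\le\kappa$;

(d) $v_j\le1$ *whenever* $\lambda_j>0$.

*Proof.* Put $e=(\gamma s-\kappa/(1-s))_+$. If $se\le\kappa$, take $\lambda_1=e$ and $\lambda_2=0$. Only (c) needs checking, and it follows from $\gamma s(1-s)\le\gamma/4\le\kappa n/(n-1)$.

If $se>\kappa$, then $s^2(1-s)>\kappa/\gamma$. As $s^2(1-s)\le4/27<1/6$, this forces $n=2$. By (3.4) it also forces $s>1/2$, so $v_2=(1-s)(1+2s)\le1$. Take
$$\lambda_1=\frac\kappa s,\qquad\lambda_2=e-\frac\kappa s=\gamma s-\frac\kappa{s(1-s)}.$$
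Condition (b) reduces to $s^3(1-s)\le\kappa/\gamma$, which holds since $27/256<1/8$. Finally, (3.4) gives
$$\lambda_1v_1+\lambda_2v_2=\gamma s(1-s)(1+2s)-3\kappa\le\kappa.\qquad∎$$

**Proposition 3.4.** *Inequality* (2.2) *holds with $\alpha=\beta=\gamma_n$ for all $g\in\mathcal G$ and all linear $h\in\mathcal G$.*

*Proof.* If $g\le h$ or $h\le g$ everywhere, apply Lemma 2.4 and (A6). Otherwise $g-h$ changes sign once, from positive to negative. The hypothesis of Corollary 2.5 is invariant under a common rescaling of the arguments, or of the values, of $g$ and $h$. So we may assume $h(u)=u$, $g(1)=1$ and $g'(1)<1$.

Let $s$ maximize $\psi$ on $[0,g'(1)]$, and take $\lambda_j,v_j$ from Lemma 3.3. Put $L=\sum_j\lambda_j\in(0,1)$ and $\Phi=\sum_j\lambda_j\Delta_{v_j}$. With $J(u)=\{j\ge1\mid v_j<u\}$, define
$$\chi(u)=1,\qquad\theta(u)=\sum_{j\in J(u)}\lambda_j\qquad(u<1),$$
$$\chi(u)=\min\Big\{1,\frac{g'(u)}L\Big\},\qquad\theta(u)=\frac L{\max\{L,g'(u)\}}\qquad(u\ge1).$$
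We have $\theta\le L$ on $[0,1)$ and $\theta\ge L$ on $[1,\infty)$. Hence $\chi$ and $\mu=1-\theta$ are non-increasing with values in $[0,1]$.

We prove (2.5) with $\chi_j=\lambda_j\chi$. Fix $u$ and write $\theta=\theta(u)$, $\chi=\chi(u)$. Since $\min\{g(x),y\}\le\theta g(x)+(1-\theta)y$, it suffices to show
$$\theta g(x)+(1-\theta)u\le\gamma\min\{g(u),u\}+\chi\Phi(x,u).\tag{3.5}$$

*Case 1: $u<1$.* Since $\gamma-\lambda_0=1$, inequality (3.5) is equivalent to
$$\sum_{j\in J(u)}\lambda_j(g(x)-v_j)\le\sum_{j=0}^2\lambda_j(x-nv_j)_+.\tag{3.6}$$
For $x\le1$ we have $g(x)\le1-s+sx$, because $s\le g'(1)$. Thus $g(x)-v_j\le s(x-nv_{j-1})_+$, and (b) gives (3.6). For $x>1$ we have
$$g(x)-v_j\le x-v_j\le(x-nv_j)_++(n-1)v_j.$$
Now (c) and $\kappa\le\lambda_0x$ give (3.6).

*Case 2: $u\ge1$.* Put $\sigma=g'(u)$, so that $\chi L=\theta\sigma$. By (c) and (d), $\Phi(x,u)\ge L(x-u)-\kappa$. Therefore
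$$\chi\Phi(x,u)\ge\theta\sigma(x-u)-\kappa\ge\theta(g(x)-g(u))-\kappa.$$
It remains to show $(\gamma-\theta)g(u)-(1-\theta)u-\kappa\ge0$. As $g(u)\ge1+\sigma(u-1)$, the left side is at least
$$(u-1)\big[\theta(1-\sigma)-(1-\gamma\sigma)\big].$$
If $\theta=1$, the bracket equals $\kappa\sigma\ge0$. Otherwise $\theta=L/\sigma$, and the bracket equals $(1-\sigma)(L-\psi(\sigma))/\sigma$. This is non-negative by the choice of $s$. ∎

## 4. How much cooperation can cost

The lower bounds come from losses with sizes in geometric progression. The insurer believes that large losses hit all takers together, while the takers believe that they occur one at a time. The weights are chosen so that every retained function of $S$ is expensive for the takers, although individual deductibles are cheap.

**Lemma 4.1.** *Let $K\ge1$ be an integer, $0<\sigma<1$, $M\ge\max\{2,1/\sigma\}$ and $\beta\ge1$. Put*
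$$N=1+(n-1)\sigma\sum_{j=0}^{K-1}(n\sigma)^j.$$
*Then*
$$\Gamma_n^E(\beta)\ge\frac{Mn^K-(M-2)\beta(n^K-N)}{M(1-\sigma+\sigma N)+2(n^K-N)}.\tag{4.1}$$
*For $M=2$ the same bound is obtained with all $c_i=\infty$.*

*Proof.* Put $\nu_0=(n\sigma)^K$ and $\nu_k=(1-\sigma)(n\sigma)^{K-k}$ for $1\le k\le K$. Then $\sum_k\nu_k=N$. Let $e_i$ be the unit vectors of $\mathbb R^n$, and $\mathbf 1=\sum_ie_i$. For small $\delta>0$ define
$$\mathbf P_0(\{n^{k-1}\mathbf 1\})=\delta\nu_k\qquad(0\le k\le K),$$
$$\mathbf Q_0(\{n^{-1}\mathbf 1\})=\delta\nu_0,\qquad\mathbf Q_0(\{n^{k-1}e_i\})=\delta\nu_k\quad(1\le k\le K,\ 1\le i\le n),$$
with the remaining mass at the origin. Let $\Omega$ be the union of the supports, and let $X_i$ be the coordinates. Under both measures $X_i=n^{k-1}$ with probability $\delta\nu_k$. Define $\mathbf P,\mathbf Q$ by (2.1). They have full support and satisfy (M).

The weights satisfy
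$$\sigma(\nu_0+n\nu_1)=\nu_0,\qquad\sigma n\nu_{k+1}=\nu_k\quad(1\le k<K),\qquad\nu_K=1-\sigma.$$
Consequently, for every function $y$ with $y(0)=0$,
$$\mathbf E_{\mathbf P_0}y(S)=\sigma\mathbf E_{\mathbf Q_0}y(S)+\delta(1-\sigma)y(n^K).\tag{4.2}$$
Taking $y(x)=x$ shows that the common mean of $S$ is $\delta n^K$.

Let $\pi=2\mathbf E_{\mathbf P}$. Give every taker the coherent risk measure
$$\varrho(Z)=\omega\max Z+(1-\omega)\,\mathrm{ES}_a^{\mathbf Q}(Z),\qquad\omega=M\delta(1-\sigma),\quad a=\frac{1-\omega}{M\sigma}.$$
Here $\mathrm{ES}_a^{\mathbf Q}$ is the average of the quantile function over $(1-a,1)$. Fix $\delta$ so small that $\omega<1$ and both $\mathbf P_0$ and $\mathbf Q_0$ give mass at most $a$ to $\Omega\setminus\{0\}$. Then (R) holds, and $\widehat\varrho=\varrho$ by sublinearity. For $Z\ge0$ vanishing at the origin,
$$\varrho(Z)=M\big(\delta(1-\sigma)\max Z+\sigma\mathbf E_{\mathbf Q}Z\big).\tag{4.3}$$

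Take $R_i=(X_i-1/n)_+$ and $c_i=\pi(R_i)$. The retained loss is $n^{-1}1_{\{X_i>0\}}$, and $X_i>0$ has probability $\delta N$. Hence $\bar c=2\delta(n^K-N)$ and
$$V_{\rm ind}\le\delta\big[M(1-\sigma+\sigma N)+2(n^K-N)\big].$$

Now let $I$ be any admissible contract of the coalition, and put $y(x)=x-I(x)$. By (4.2) and (4.3), $\varrho(y(S))\ge M\mathbf E_{\mathbf P}y(S)-O(\varepsilon)$. The error is uniform in $I$, since $0\le y(S)\le n^K$. The risk of the coalition is therefore
$$\varrho(y(S))+2\mathbf E_{\mathbf P}I(S)\ge M\delta n^K-(M-2)\mathbf E_{\mathbf P}I(S)-O(\varepsilon).$$
The budget gives $\mathbf E_{\mathbf P}I(S)\le\beta\delta(n^K-N)$, and is not needed if $M=2$. Letting $\varepsilon\to0$ proves the lemma. ∎

The upper and lower bounds now combine to give our main result.

**Theorem 4.2** (Price of cooperation). *For models with $n\ge2$ takers satisfying* (M) *and* (R) *the following hold.*

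(a) $\Gamma_n(1)=\Gamma_n^E(1)=n$.

(b) *For $\beta>1$,*
$$\sup_n\Gamma_n(\beta)=\sup_n\Gamma_n^E(\beta)=\begin{cases}\dfrac{\beta^2}{4(\beta-1)},&\beta\le4/3,\\[2mm]4/3,&\beta\ge4/3.\end{cases}$$

(c) $\Gamma_n^E(\beta)=\gamma_n$ *for all* $\beta\ge\gamma_n$.

(d) *Without budgets, the best constant valid for all $n$ is $4/3$. For fixed $n$ and expected value premiums it is $\gamma_n$.*

*Proof.* The upper bounds follow from Proposition 2.3 together with Propositions 3.1, 3.2 and 3.4. Here we use that $V_{\rm co}(\beta)$ is non-increasing in $\beta$, and independent of $\beta$ if all $c_i=\infty$. For the lower bounds we use $\Gamma_n\ge\Gamma_n^E$ and Lemma 4.1.

Letting $M\to\infty$ in (4.1) gives
$$\Gamma_n^E(\beta)\ge\frac{\beta N-(\beta-1)n^K}{1-\sigma+\sigma N}.\tag{4.4}$$
For $\beta=1$ take $\sigma=1/n$. Then $N=1+K(n-1)/n$, and the right side tends to $n$ as $K\to\infty$. This proves (a).

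For $1<\beta\le4/3$ take $K=1$ and $\sigma=2(\beta-1)/\beta$. As $n\to\infty$, the right side of (4.4) tends to
$$\frac{\beta\sigma-\beta+1}{\sigma^2}=\frac{\beta^2}{4(\beta-1)}.$$

Finally take $M=2$ and $\sigma\ge1/2$. For every $\beta$, and also without budgets, Lemma 4.1 gives the lower bound
$$\Big(1-\frac{(n-1)\sigma(1-\sigma)}{n^K}\sum_{j=0}^{K-1}(n\sigma)^j\Big)^{-1}.$$
For $K=1$ and $\sigma=1/2$ this is $4n/(3n+1)$. For $n=K=2$ and $\sigma=(1+\sqrt7)/6$ it is $\gamma_2$, by (3.4). Since $\gamma_n\to4/3$, the remaining assertions follow. ∎

**Remarks 4.3.** (a) The contract in Proposition 2.3 is non-decreasing and $1$-Lipschitz, and the individuals in Lemma 4.1 use stop-loss contracts. The constants are therefore unchanged if all contracts are required to be non-decreasing and $1$-Lipschitz. By (2.4), the upper bounds also hold for each member separately, relative to any admissible individual contracts.

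(b) The lower bounds need only finite state spaces, equivalent measures, exchangeable losses and one coherent risk measure shared by all takers. They do use strongly different dependence models. Those derived from (4.4) also use rare losses and very risk averse takers.

(c) Two cases remain open for fixed $n$. For general pricing rules without budgets we have only shown that the best constant lies in $[\gamma_n,4/3]$. For expected value premiums we have not determined $\Gamma_n^E(\beta)$ when $1<\beta<\gamma_n$.

## Appendix A. Distortion functionals and tail integrals

Let $g\in\mathcal G$, and let $Z,W$ be non-negative and integrable under a probability measure $\mathbf M$. We use the following standard facts.

**(A1)** $D_g^{\mathbf M}$ is positively homogeneous, subadditive, and additive on comonotone variables (Denneberg (1994, Chapters 5 and 6)).

**(A2)** For bounded measurable $a\ge0$, substitution in the defining integral gives
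$$D_g^{\mathbf M}\Big(\int_0^Za\,dt\Big)=\int a(t)\,g(\mathbf M(Z>t))\,dt.$$

**(A3)** If $D_g^{\mathbf M}(Z)\le D_g^{\mathbf M}(W)$ for all $g=\min\{\cdot,a\}$, $0<a\le1$, then $Z\le_{\mathbf M}W$. This is the quantile characterization of the increasing convex order (Shaked and Shanthikumar (2007, Section 4.A)).

**(A4)** There are non-decreasing functions $\phi_i$, adding up to the identity, with $X_i^c=\phi_i(S^c)$ (Denneberg (1994, Proposition 4.5)). Hence $(S^c-d)_+=\sum_i(X_i^c-\phi_i(d))_+$.

**(A5)** Let $\varphi$ be integrable on $(a,b)$, with $\int_d^b\varphi\,dt\le0$ for all $d\in[a,b)$. Then $\int_a^b\lambda\varphi\,dt\le0$ for every bounded non-decreasing $\lambda\ge0$. To see this, write $\lambda=\int_0^\infty1_{\{\lambda>z\}}\,dz$ and apply Fubini's theorem.

**(A6)** If $\varphi\ge0$ and $\int_d^\infty\varphi\,dt\le\int_d^\infty r\,dt$ for all $d\ge0$, then $\int g(\varphi)\,dt\le\int g(r)\,dt$. This follows from (A5) and $g(\varphi)\le g(r)+g'(r)(\varphi-r)$.
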